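# On Clustering of Modal Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modal decomposition of two categorical random variables embeds their alphabets in Euclidean space, so that symbols can be clustered without destroying the dependence between the variables. We determine how many clusters this takes. Over all distributions whose $k$th maximal correlation is at least $\sigma\le 1/2$, the worst-case relative loss in the top $k$ maximal correlations under the best clustering into $M$ groups is $\min\{1,(\log(1/\sigma)/M)^{2/(k+1)}\}$, up to universal constants. No assumption is made on alphabet sizes, marginals, or spectral gaps. The exponent is that of quantization in $k+1$ dimensions, although the embedding has only $k$. For one mode and every $\sigma\in(0,1)$, the loss is asymptotic to $3\operatorname{arcosh}(1/\sigma)/(2\sqrt2\,M)$. We also show that optimal $M$-means clustering of the embedding can destroy almost all of the dependence.**

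## I. Introduction

The expansion of a joint distribution into orthogonal modes goes back to Hirschfeld [1], and its leading coefficient is the maximal correlation of Gebelein [2] and Rényi [3]; see [4] for a modern account. Makur, Wornell, and Zheng [5] bounded the number of samples needed to estimate the dominant modes. Their motivating application is to cluster symbols by grouping their modal embeddings. Their analysis stops before this step, and so leaves open how many clusters are needed to retain the modes, even when the distribution is known.

The case of one mode and two clusters is well understood. If $\tau$ is the largest correlation between binary functions of two variables, then their maximal correlation is $O(\tau\log(e/\tau))$. This was found in the study of mixing coefficients [6], and again as a converse to the *expander mixing lemma* [7], [8]. Peyre [9] proved that the sharp bound is $\tau\log(e/\tau)$.

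Less is known for more clusters. Bolla [10] bounded higher singular values by the discrepancy left within pairs of clusters. The step-vector approximation of Bollobás and Nikiforov [11] retains a mode almost entirely, but its number of levels grows with the alphabet. Bhatt *et al.* [12] gave alphabet-free guarantees for mutual information when one variable is binary. Most recently, Drach *et al.* [13] bounded the $M$-level maximal correlation of a given distribution from above, using its spectral gap and the quantization error of its singular vectors. To our knowledge, the worst-case loss as $M$ grows has not been determined, even for one mode.

This paper has two main results. Sections II and III determine the worst-case loss for any number of modes, up to universal constants. Section IV finds its exact asymptotics for one mode. Section I-A states both results, and section I-B explains why quantization theory does not give them.

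### A. Modal Decompositions of Clustered Variables

Let $X$ and $Y$ have finite alphabets $\mathcal X$ and $\mathcal Y$ and positive marginals. The conditional expectation operator $\mathbf P:\mathcal L^2(P_X)\to\mathcal L^2(P_Y)$ has singular values $1=\sigma_0\ge\sigma_1\ge\cdots$, padded with zeros. We write $\sigma_i(X;Y)$ when the pair needs to be specified. The singular vectors satisfy $f_0=g_0=1$ and
$$\mathbb E[f_i(X)|Y]=\sigma_i g_i(Y),\qquad \mathbb E[g_i(Y)|X]=\sigma_i f_i(X).\tag{1}$$
In the bases of normalized indicators, $\mathbf P$ is the *divergence transition matrix* (DTM), with entries $P_{X,Y}(x,y)/\sqrt{P_X(x)P_Y(y)}$.

An *$M$-clustering* is a pair of maps $\alpha:\mathcal X\to\{1,\dots,M\}$ and $\beta:\mathcal Y\to\{1,\dots,M\}$. The operator of the clustered pair is the compression of $\mathbf P$ to functions that are constant on clusters. Hence, merging clusters cannot increase any singular value. Define the *loss* of a clustering and the *worst-case loss* by
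$$\ell_k(\alpha,\beta)\triangleq\max_{1\le i\le k}\left(1-\frac{\sigma_i(\alpha(X);\beta(Y))}{\sigma_i(X;Y)}\right),\qquad \Delta_k(\sigma,M)\triangleq\sup_{P_{X,Y}:\,\sigma_k\ge\sigma}\ \min_{\alpha,\beta}\ \ell_k(\alpha,\beta),$$
where the supremum also ranges over all finite alphabets. We will prove that
$$\Delta_k(\sigma,M)\asymp\min\left\{1,\left(\frac{\log(1/\sigma)}{M}\right)^{2/(k+1)}\right\}\qquad(k,M\ge1,\ 0<\sigma\le\tfrac12),\tag{2}$$
$$\lim_{M\to\infty}M\,\Delta_1(\sigma,M)=\frac{3}{2\sqrt2}\operatorname{arcosh}\frac1\sigma\qquad(0<\sigma<1).\tag{3}$$
Here $\asymp$ hides only universal constants. The letters $c,C$ denote positive universal constants that may change between occurrences.

### B. Motivation: Quantization of Embeddings

The proposal in [5, Section I-B] is to cluster the points $(\sigma_1f_1(x),\dots,\sigma_kf_k(x))$, for instance by the $M$-means criterion. High-resolution quantization theory [14] suggests a loss of order $M^{-2/k}$. That theory requires control of the tails, whereas only the second moments of singular vectors are controlled. Their energy can be spread over arbitrarily many orders of magnitude, and then no quantizer with $M$ points approximates them.

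The way around this is to stop approximating the singular vectors. We show that widely separated orders of magnitude interact weakly, so a bounded number of them already supports $k$ modes of almost full strength. Keeping a fraction $1-\varepsilon$ takes about $\log(1/\sigma)/\sqrt\varepsilon$ orders of magnitude, each divided into $(C/\varepsilon)^{k/2}$ cells. The first factor is the source of the extra dimension in (2).

## II. Construction of Clusterings

Section II-A proves the upper bound in (2). Section II-B shows that the clustering can be learned from data.

### A. Clustering a Known Distribution

**Theorem 1** (Achievability)**.** *If $\sigma_k>0$ and $0<\varepsilon\le1$, there is an $M$-clustering with $\ell_k\le\varepsilon$ and*
$$M\le(C/\varepsilon)^{(k+1)/2}\log(2/\sigma_k).$$

The proof uses the following lemma, which adapts the IMS localization formula for Schrödinger operators [15].

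**Lemma 2** (Localization)**.** *Let $\mathbf A$ be a symmetric matrix with non-negative entries, each of whose indices has an integer level. Let $\mathbf A_m$ retain the entries whose two levels differ by exactly $m$, and suppose that*
$$\|\mathbf A_m\|\le4\cdot2^{-m/2}\quad\text{for all }m\ge1.\tag{4}$$
*Suppose that the $d$th largest eigenvalue of $\mathbf A$ is at least $\lambda\in(0,1]$, and let $0<\varepsilon<1/2$. Then some set of at most $Cd\log(2/\lambda)/\sqrt\varepsilon$ levels gives a principal submatrix whose $d$th largest eigenvalue is at least $(1-2\varepsilon)\lambda$.*

*Proof.* Choose an integer $1\le L\le C\log(2/\lambda)$ with $\sum_{m>L}m^2\|\mathbf A_m\|\le\lambda$, and put $W=\lceil4L/\sqrt\varepsilon\rceil$. For $t\in\mathbb Z$, let $I_t=[(t-2)W,(t+2)W]$, and let $\mathbf A[t]$ retain the entries with both levels in $I_t$. Call $t$ *active* if $\|\mathbf A[t]\|>(1-\varepsilon)\lambda$. For symmetric non-negative matrices, the norm equals the largest eigenvalue and is monotone in the entries.

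Suppose first that at least $5d$ values of $t$ are active. Then $d$ of them are congruent modulo 5, so their intervals are at mutual distance at least $W$. The sum of these $\mathbf A[t]$ has $d$ eigenvalues above $(1-\varepsilon)\lambda$. The entries joining different intervals form a matrix of norm at most $\sum_{m\ge W}\|\mathbf A_m\|\le\lambda/W^2\le\varepsilon\lambda$. The union of the $d$ intervals therefore works.

Otherwise, define $w_t(j)=\cos(\pi(j-tW)/(2W))$ for $|j-tW|\le W$, and $w_t(j)=0$ elsewhere. Then $\sum_tw_t^2=1$. Put
$$\chi=\Big(\sum_{t\text{ active}}w_t^2\Big)^{1/2},\qquad \omega=\big(\chi,(w_t)_{t\text{ inactive}}\big).$$
The unit vector $\omega(j)$ is $\pi/(2W)$-Lipschitz in $j$. Viewing functions of the level as diagonal matrices, we have
$$\mathbf A=\chi\mathbf A\chi+\sum_{t\text{ inactive}}w_t\mathbf Aw_t+\mathbf E,$$
where $\mathbf E$ is obtained by multiplying each entry of $\mathbf A$ with levels $j,j'$ by $|\omega(j)-\omega(j')|^2/2$. If this factor is non-zero and $|j-j'|\le L$, then $j$ and $j'$ lie in a common inactive interval. Thus, entry-wise,
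$$0\le\mathbf E\le\frac{\pi^2}{8W^2}\Big(L^2\sum_{t\text{ inactive}}\mathbf A[t]+\sum_{m>L}m^2\mathbf A_m\Big).$$
Splitting the first sum modulo 5 gives $\|\mathbf E\|\le\pi^2(5L^2+1)\lambda/(8W^2)\le\varepsilon\lambda/2$.

For $v$ in the span of the top $d$ eigenvectors of $\mathbf A$, it follows that
$$\begin{aligned}\langle\chi v,\mathbf A\chi v\rangle&\ge\lambda|v|^2-(1-\varepsilon)\lambda\big(|v|^2-|\chi v|^2\big)-\tfrac12\varepsilon\lambda|v|^2\\&=(1-\varepsilon)\lambda|\chi v|^2+\tfrac12\varepsilon\lambda|v|^2.\end{aligned}$$
In particular, $\chi$ is injective on this span. Its image has dimension $d$ and is supported on at most $10dW$ levels. The min-max principle completes the proof. ∎

*Proof of Theorem 1.* It suffices to obtain loss $14\varepsilon$ for $\varepsilon\le1/14$.

*Step 1: Levels.* Give the disjoint union of $\mathcal X$ and $\mathcal Y$ the measure $(P_X+P_Y)/2$. Let $\mathbf T$ be the Markov operator that moves between the two alphabets according to $P_{Y|X}$ and $P_{X|Y}$. It is self-adjoint, and its non-zero eigenvalues are the non-zero $\pm\sigma_i$.

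Let $\Phi=(f_1,\dots,f_k)$ on $\mathcal X$ and $\Phi=(g_1,\dots,g_k)$ on $\mathcal Y$. Following the iteration of Rubio de Francia [16], define
$$h\triangleq\sum_{n\ge0}2^{-n}\,\mathbf T^n\sqrt{1+|\Phi|^2}.$$
Since conditional expectations are contractions,
$$h\ge\max\{1,|\Phi|\},\qquad\mathbf Th\le2h,\qquad\mathbb E[h(X)^2],\ \mathbb E[h(Y)^2]\le4(k+1).\tag{5}$$

Assign each symbol $z$ the level $j(z)=\lfloor\log_2h(z)\rfloor$. Let $\mathbf U_m$ be the part of $\mathbf T$ that raises the level by exactly $m\ge1$. Such a step multiplies $h$ by more than $2^{m-1}$, so its probability from any state is at most $2^{2-m}$. The Cauchy–Schwarz inequality gives $(\mathbf U_mv)^2\le2^{2-m}\mathbf T(v^2)$. Hence
$$\|\mathbf U_m+\mathbf U_m^*\|\le4\cdot2^{-m/2}.\tag{6}$$

*Step 2: Cells.* Call $x$ *heavy* if $P_X(x)h(x)^2>1/(k+1)$. By (5), at most $4(k+1)^2$ symbols are heavy. For every other $x$, round each coordinate of $\Phi(x)$, independently and without bias, to one of the two neighboring multiples of $2^{j(x)}\sqrt{\varepsilon/k}$. Let $e(x)$ be the error vector, with $e(x)=0$ for heavy $x$.

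The covariance of $e(x)$ is at most $\varepsilon h(x)^2\mathbf I/(4k)$, and $|e(x)|^2\le\varepsilon h(x)^2$. Therefore $\mathbf S=\sum_xP_X(x)e(x)e(x)^{\mathrm T}$ satisfies
$$\|\mathbb E\mathbf S\|\le2\varepsilon,\qquad\mathbb E\|\mathbf S-\mathbb E\mathbf S\|_{\mathrm F}^2\le\varepsilon^2\sum_{x\text{ not heavy}}P_X(x)^2h(x)^4\le4\varepsilon^2.$$
Fix an outcome with $\|\mathbf S\|\le4\varepsilon$. Make each heavy symbol a cell, and group the others by level and rounded value.

At a given level, the rounded values are rescaled points of $\mathbb Z^k$ of norm at most $3\sqrt{k/\varepsilon}$. A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. Counting unit cubes shows that each level contains at most $(C/\varepsilon)^{k/2}$ cells, including the heavy ones. Treat $\mathcal Y$ in the same way.

Let $\Pi,\Pi'$ project onto functions constant on the cells of $\mathcal X,\mathcal Y$. Let $\mathbf F,\mathbf G$ be the isometries with columns $f_0,\dots,f_k$ and $g_0,\dots,g_k$. Our choice of rounding gives
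$$\|(\mathbf I-\Pi)\mathbf F\|^2\le4\varepsilon,\qquad\|(\mathbf I-\Pi')\mathbf G\|^2\le4\varepsilon.$$
Write $\mathbf P=\mathbf G\Sigma\mathbf F^*+\mathbf P'$, where $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_k)$. Then $\|\mathbf P'\|\le\sigma_k$, $\mathbf P'\mathbf F=0$, and $\mathbf G^*\mathbf P'=0$. Consequently,
$$\mathbf G^*\Pi'\mathbf P\Pi\mathbf F=(\mathbf G^*\Pi'\mathbf G)\,\Sigma\,(\mathbf F^*\Pi\mathbf F)+\mathbf G^*(\mathbf I-\Pi')\mathbf P'(\mathbf I-\Pi)\mathbf F.$$
For $i\le k$, the $i$th maximal correlation of the pair of cells is thus at least $(1-4\varepsilon)^2\sigma_i-4\varepsilon\sigma_k\ge(1-12\varepsilon)\sigma_i$.

*Step 3: Discarding levels.* Let $\mathbf A$ be the compression of $\mathbf T$ in the basis of normalized cell indicators. Each cell lies in one level, so (6) implies (4). For each $1\le i\le k$, apply Lemma 2 with $d=i+1$ and $\lambda=(1-12\varepsilon)\sigma_i\ge\sigma_k/7$. In total, this selects at most $Ck^2\log(2/\sigma_k)/\sqrt\varepsilon$ levels.

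Keep the cells at these levels, and merge all remaining cells of each alphabet into one cluster. The new compression contains all the selected principal submatrices. By interlacing, its $(i+1)$th largest eigenvalue is at least $(1-14\varepsilon)\sigma_i$. The number of clusters has the claimed bound because $k^2\le C^k$. ∎

### B. Clustering from Training Data

As in [5], suppose now that we observe $n$ i.i.d. samples and that all marginal probabilities are at least $p_0$. The marginals need not be known.

**Corollary 3** (Learned Clustering)**.** *Let $\sigma_k\ge\sigma>0$ and $\varepsilon,\delta\in(0,1)$. If*
$$n\ge\frac{C\log((|\mathcal X|+|\mathcal Y|)/\delta)}{p_0\,\varepsilon^2\sigma^2},$$
*then, with probability at least $1-\delta$, Theorem 1 applied to the empirical distribution gives a clustering with true loss at most $2\varepsilon$ and at most $(C/\varepsilon)^{(k+1)/2}\log(4/\sigma)$ clusters.*

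*Proof.* Put $\tau=c\varepsilon\sigma$. The matrix with entries $\hat P_{X,Y}/\sqrt{P_XP_Y}$ is an average of i.i.d. matrices. Their norms, and the norms of both of their second-moment matrices, are at most $1/p_0$. By the matrix and scalar Bernstein inequalities [17], with probability at least $1-\delta$ this average is within $\tau$ of the true DTM in norm, and all empirical marginals are correct within factors $1\pm\tau$.

Both properties pass to every clustering, the first by compression and the second by summation. So the empirical and true singular values differ by at most $C\tau$, simultaneously for the original pair and all its clusterings. For small $c$, the claim follows. ∎

## III. Converse Analysis

We first give a way to build distributions from kernels. We then prove the lower bound in (2) and examine $M$-means clustering.

### A. Completion of Kernels to DTMs

The next lemma is in the spirit of the characterization of DTMs as non-negative matrices of unit norm [5, Theorem 1].

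Let $\pi,\pi'$ be finite Borel measures on Euclidean spaces. Let $\mathbf K:\mathcal L^2(\pi)\to\mathcal L^2(\pi')$ be a Hilbert–Schmidt operator with a non-negative kernel and singular values $s_1\ge s_2\ge\cdots$. Suppose that strictly positive, square-integrable functions $\phi,\phi'$ satisfy
$$\mathbf K\phi\le\phi',\qquad\mathbf K^*\phi'\le\phi.\tag{7}$$
For a finite measurable partition $\alpha$, let $\Pi_\alpha$ project onto the span of $\{\phi\mathbb 1_S:S\in\alpha\}$. Define $\Pi_\beta$ likewise using $\phi'$.

**Lemma 4** (Completion)**.** *If $s_k(\mathbf K)>\sigma$, then*
$$\Delta_k(\sigma,M)\ge\inf_{|\alpha|,|\beta|\le M}\ \max_{1\le i\le k}\left(1-\frac{s_i(\Pi_\beta\mathbf K\Pi_\alpha)}{s_i(\mathbf K)}\right).$$

*Proof.* Since $\mathbf K$ is compact, its compressions to sufficiently fine finite partitions approximate it in norm. In the bases $\phi\mathbb 1_S/\|\phi\mathbb 1_S\|$ and $\phi'\mathbb 1_{S'}/\|\phi'\mathbb 1_{S'}\|$, such a compression is a non-negative matrix. It satisfies (7) with the vectors $(\|\phi\mathbb 1_S\|)_S$ and $(\|\phi'\mathbb 1_{S'}\|)_{S'}$, and partitions of its indices are partitions of the original spaces. We may therefore assume that $\mathbf K$ is a finite matrix.

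For small $t>0$, set $P_{X,Y}(x,y)=t\phi'(y)K(y,x)\phi(x)$. Add a symbol $*$ to each alphabet. By (7), the remaining probabilities can be chosen so that $P_X(x)=t\phi(x)^2$ and $P_Y(y)=t\phi'(y)^2$. The resulting DTM is
$$(\mathbf K\oplus1)+O(\sqrt t).\tag{8}$$
In particular, $\|\mathbf K\|\le1$, and $\sigma_i\to s_i(\mathbf K)$ as $t\to0$ for each $i\ge1$.

Given an $M$-clustering, separate $*$ from its cluster on each side. This cannot decrease any singular value. The compression is then $(\Pi_\beta\mathbf K\Pi_\alpha\oplus1)+O(\sqrt t)$, uniformly over clusterings. Let $t\to0$. ∎

### B. Necessary Number of Clusters

As in [13], we use the fact that a nearly optimal quantized function is close to the dominant singular subspace. In our example the spectral gap shrinks with the target loss, so we must also control the derivative of the error.

**Theorem 5** (Converse)**.** *There is $c>0$ such that, for all $k\ge1$, $0<\sigma\le1/2$, and $0<\varepsilon\le c$,*
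$$M<(c/\varepsilon)^{(k+1)/2}\log(1/\sigma)\quad\Longrightarrow\quad\Delta_k(\sigma,M)\ge\varepsilon.$$

*Proof. Step 1: The kernel.* Let $C_0\ge40$ be a universal constant to be chosen, and put
$$\tau=\frac{6\sigma}5,\quad L=\frac12\log\frac1\tau,\quad N=\max\big\{1,\lfloor(C_0^k\varepsilon)^{-1/2}\rfloor\big\},\quad\eta=\frac1{10N^2},\quad\rho=1-\eta.$$
Then $L\ge\max\{1/4,\log(1/\sigma)/3\}$. Also $\varepsilon\le\eta/4$, provided $c\le1/40$.

Let $\pi$ be the law of $(r,\theta)$, where $r$ is uniform on $[0,NL)$ and $\theta$ is an independent standard Gaussian vector in $\mathbb R^{k-1}$. For $k=1$, omit $\theta$ throughout. Divide $[0,NL)$ into $N$ blocks of length $L$, and define a Markov operator $\mathbf K_0$ by two independent moves:

- The block moves left or right with probability $1/4$ each, with moves past an end suppressed. Then $r$ is redrawn uniformly in the resulting block.
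- The vector $\theta$ becomes $\rho\theta+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard Gaussian.

This operator is self-adjoint and Hilbert–Schmidt. Its non-zero eigenvalues are $\cos^2(\pi m/(2N))\rho^n$, where $0\le m<N$. The eigenfunctions are functions of the block times Hermite polynomials of degree $n$. Hence the top $k$ eigenvalues are $1,\rho,\dots,\rho$, with eigenfunctions spanning $V=\operatorname{span}\{1,\theta_1,\dots,\theta_{k-1}\}$. All other eigenvalues lie in $[0,\rho^2]$, because $\cos^2(\pi/(2N))\le1-N^{-2}\le\rho^2$.

Take $\mathbf K=\tau\mathbf K_0$ and $\phi=\phi'=e^{-r}$. A step changes $r$ by less than $2L$, so (7) holds. Moreover, $s_k(\mathbf K)\ge\tau\rho>\sigma$. By Lemma 4, it suffices to bound $M$ from below for any partition $\alpha$ into at most $M$ cells such that
$$s_i(\mathbf K_0\Pi_\alpha)\ge(1-\varepsilon)s_i(\mathbf K_0),\qquad1\le i\le k.\tag{9}$$

*Step 2: Approximate coordinates.* Let $Q(v)=\langle v,(\mathbf I-\mathbf K_0^2)v\rangle$. We claim that the range of $\Pi_\alpha$ contains functions
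$$u_0=1+v_0,\quad u_i=\theta_i+v_i\ \ (1\le i<k),\qquad\text{with all }v_i\perp1\text{ and }Q(v_i)\le8\varepsilon.\tag{10}$$

By (9) with $i=1$, the range contains a non-zero $a+v$, with $a$ constant and $v\perp1$, such that $Q(v)\le2\varepsilon(a^2+\|v\|^2)$. Since $Q(v)\ge\eta\|v\|^2\ge4\varepsilon\|v\|^2$, we get $Q(v)\le4\varepsilon a^2$ and $a\ne0$. Dividing by $a$ gives $u_0$.

For $k\ge2$, (9) gives a $k$-dimensional subspace of the range on which $\|\mathbf K_0u\|\ge(1-\varepsilon)\rho\|u\|$. Since $(1-\varepsilon)\rho>\rho^2$, this subspace projects bijectively onto $V$. It therefore contains $\theta_i+v_i$ with $v_i\perp V$, and
$$\big\langle v_i,\big((1-2\varepsilon)\rho^2\mathbf I-\mathbf K_0^2\big)v_i\big\rangle\le2\varepsilon.$$
For $0\le x\le\rho^2$, we have
$$(1-2\varepsilon)\rho^2-x^2-\tfrac14(1-x^2)\ge\tfrac14(1-\rho^2)(3\rho^2-1)-2\varepsilon\ge0.$$
This proves (10).

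*Step 3: Smooth and rough errors.* We split $(v_0,\dots,v_{k-1})=D+R$. If $N=1$, take $D=0$. Otherwise, let $D$ be the component on the eigenvalues of $\mathbf K_0$ that are at least $1/2$. On each block, $D$ is a polynomial in $\theta$ alone.

An eigenvalue $x\ge1/2$ with Hermite degree $n$ has $n\eta\le\log2$, and so $1-x^2\ge1-e^{-2n\eta}\ge n\eta$. Its normalized eigenfunction has squared $\theta$-gradient norm $n$. Thus, in both cases, (10) gives
$$\|R_i\|^2\le80\varepsilon,\qquad\mathbb E_\pi\big[|D|^2+\|\nabla_\theta D\|_{\mathrm F}^2\big]\le160k\,C_0^{-k}.\tag{11}$$

Let $B$ be the centered ball of radius $4\sqrt k$ in $\mathbb R^{k-1}$. We use a standard pointwise Sobolev inequality [18], with explicit constants. On each block,
$$|D(\theta)-D(\tilde\theta)|\le|\theta-\tilde\theta|\,\big(H(\theta)+H(\tilde\theta)\big)\qquad(\theta,\tilde\theta\in B),\tag{12}$$
where $H=2\cdot4^{k-1}\mathcal M(\|\nabla_\theta D\|_{\mathrm F}\mathbb 1_B)$ and $\mathcal M$ is the Hardy–Littlewood maximal operator. For $k=1$, set $H=0$.

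To check (12), put $w=|\theta-\tilde\theta|$ and shrink $B$ toward $\theta$ to a ball $S$ of radius $w/2$. For $z\in\{\theta,\tilde\theta\}$ and $0<t\le1$, the ball $z+t(S-z)$ has radius $tw/2$, lies in $B$, and is within distance $2tw$ of $z$. Integrating the gradient along segments shows that the average of $|D(z)-D(\cdot)|$ over $S$ is at most $wH(z)$. The triangle inequality gives (12).

The $\mathcal L^2$ norm of $\mathcal M$ is at most $C^k$ [19], and the Gaussian density varies on $B$ by a factor of at most $e^{8k}$. Hence $\mathbb E_\pi[(|D|+H)^2\mathbb 1_B]\le(C/C_0)^k$. Put $\delta=1/(50\sqrt k)$ and $b=36\sqrt\varepsilon$, and take $c$ small enough that $b\le1/4$. For a sufficiently large universal $C_0$, Markov's inequality shows that
$$G=\big\{\theta\in B,\ \ |D|+H\le\delta,\ \ |R_0|\le b,\ \ |R|\le b\sqrt k\big\}$$
has $\pi(G)\ge3/4$.

*Step 4: Cells are small.* On a cell of $\alpha$, the vector $e^r(u_0,\dots,u_{k-1})$ is a constant $(z_0,z')$. At points of the cell in $G$,
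$$u_0=z_0e^{-r}=1+D_0+R_0\in[\tfrac12,\tfrac32],\qquad u_0\,z'/z_0=\theta+D'+R',$$
where primes denote the last $k-1$ coordinates. The first relation confines $r$ to an interval of length $\log3$, which meets at most six blocks. The second gives $|z'/z_0|\le10\sqrt k$.

Take two such points in the same block, and put $w=|\theta-\tilde\theta|$. By (12),
$$|u_0-\tilde u_0|\le2\delta w+2b,\qquad w\le10\sqrt k\,|u_0-\tilde u_0|+2\delta w+2b\sqrt k.$$
Hence $w\le40b\sqrt k$, $|u_0-\tilde u_0|\le4b$, and $|r-\tilde r|\le8b$. The volume bound for balls now shows that each cell meets $G$ in measure at most $(C\varepsilon)^{k/2}/(NL)$. Since $N\ge\frac12(C_0^k\varepsilon)^{-1/2}$, we conclude that
$$M\ge\tfrac34NL\,(C\varepsilon)^{-k/2}\ge(c/\varepsilon)^{(k+1)/2}\log(1/\sigma).\qquad∎$$

**Corollary 6** (Optimal Rate)**.** *Relation (2) holds.*

*Proof.* Let $\varepsilon_*$ be the right side of (2). For the upper bound, apply Theorem 1 with $\varepsilon=C\varepsilon_*$ if this is at most 1, and use $\Delta_k\le1$ otherwise. For the lower bound, apply Theorem 5 with $\varepsilon=c\varepsilon_*/2$. ∎

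Condition (9) does not involve $\beta$, so the lower bound holds even when only $X$ is clustered. Thus, in the worst case, clustering the second variable costs only a constant factor in the loss.

### C. Failure of Means Clustering

For $k=1$, an optimal *$M$-means clustering* of the embeddings minimizes $\mathbb E[\operatorname{var}(f_1(X)|\alpha(X))]$ and $\mathbb E[\operatorname{var}(g_1(Y)|\beta(Y))]$ separately. It has no guarantee like Theorem 1, because the two minimizers can keep unrelated parts of the distribution.

**Proposition 7** (Failure of $M$-Means)**.** *For every $M\ge3$ and $\delta>0$, there is a distribution with $\sigma_1>\sigma_2$ and $|\sigma_1-1/3|\le\delta$ for which some 3-clustering has $\ell_1\le\delta$, while every optimal $M$-means clustering has $\ell_1\ge1-\delta$.*

*Proof.* Take $2M$ blocks and a small $q>0$. Block $j$ has a *lone* symbol of weight $q^j$ in one alphabet and two symbols of weights $q^j,2q^j$ in the other. The lone symbol belongs to $\mathcal X$ if $j\le M$, and to $\mathcal Y$ otherwise. These weights define $\phi,\phi'$.

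Let $\mathbf K_1$ have entries $1/\sqrt2$ within blocks and zero elsewhere. Let the unit vectors $v,v'$ equal $(2M)^{-1/2}$ on lone symbols and $(4M)^{-1/2}$ on the others. For small $\eta>0$, the matrix
$$\mathbf K=\tfrac13\big((1-\eta)\mathbf K_1+\eta\,v'v^{\mathrm T}\big)$$
satisfies (7). Its largest singular value is $1/3$ and is simple, with singular vectors $v,v'$. Complete it as in (8), and let $t\to0$, then $\eta\to0$, then $q\to0$. Isolating the symbols of one block gives a 3-clustering whose loss tends to zero.

The $M$-means rule maximizes $\sum_{S}\langle f_1\sqrt{P_X},n_S\rangle^2$, where $S$ runs over clusters and $n_S=\mathbb 1_S\sqrt{P_X/P_X(S)}$. In the limit, $f_1\sqrt{P_X}$ becomes $\pm(v,0)$. The vector $n_S$ concentrates on $*$ if $*\in S$, and otherwise on the first block that $S$ meets. The contribution of $S$ thus tends to zero if $*\in S$, to $1/(2M)$ if $S$ is led by a lone symbol, and to at most $0.9/(2M)$ otherwise.

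There are finitely many clusterings, so eventually every optimum has $M-1$ clusters led by lone symbols. These symbols lie in blocks $j\le M$ for $X$ and in blocks $j>M$ for $Y$. The clustered DTM therefore tends to $\mathbf 0\oplus1$. ∎

## IV. Exact Asymptotics for the Dominant Mode

For $k=1$, the best clustering attains the largest correlation between $M$-valued functions of $X$ and $Y$. The next theorem is the large-$M$ counterpart of Peyre's sharp result for $M=2$ [9].

**Theorem 8** (Sharp Constant)**.** *For $0<\sigma<1$ and $\Lambda=\operatorname{arcosh}(1/\sigma)$,*
$$\Delta_1(\sigma,M)=\left(\frac{3}{2\sqrt2}+o(1)\right)\frac{\Lambda}{M}\qquad\text{as }M\to\infty.$$

The constant comes from a case of an inequality of Sz.-Nagy [20]. For every non-negative, compactly supported Lipschitz function $w$ on $\mathbb R$,
$$\|w'\|_2\Big(\int w^{2/3}\Big)^{3/2}\ge\frac{3\sqrt3}2\,\|w\|_2^2.\tag{13}$$
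Indeed, put $S=\int w^{2/3}$ and $x(r)=\int_{-\infty}^rw^{2/3}-S/2$. Integration by parts and the Cauchy–Schwarz inequality give
$$\int w^2=-\frac43\int x\,w^{1/3}w'\le\frac43\Big(\frac{S^3}{12}\Big)^{1/2}\|w'\|_2.$$
Equality holds for $w=\cos^{3/2}$ on $[-\pi/2,\pi/2]$. The next two subsections prove Theorem 8.

### A. Achievability

Let $s=\sigma_1\ge\sigma$, $f=f_1(X)$, and $g=g_1(Y)$. All error terms below are uniform over such distributions. By (1), any multipliers $a=a(X)$ and $b=b(Y)$ satisfy
$$\mathbb E[fa\cdot gb]=\frac s2\,\mathbb E[f^2a^2+g^2b^2]-\frac12\,\mathbb E[fg(a-b)^2].\tag{14}$$
We will choose them so that $fa$ and $gb$ each take at most $M$ values.

*Step 1: Logarithmic displacement.* Put $d=\log|f/g|$ where $fg\ne0$. For a threshold $R$, let $\mathcal A=\{|f|>R\}$ and $\mathcal B=\{|g|>R\}$. If $\log R$ is uniform on $[\log M,2\log M]$, a given outcome lies in $\mathcal A\triangle\mathcal B$ with probability at most $|d|/\log M$. Since $|fg|\cosh d=(f^2+g^2)/2$, we can fix $R\in[M,M^2]$ such that
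$$\mathbb E\big[|fg|(1+d^2)\mathbb 1_{\mathcal A\triangle\mathcal B}\big]\le C/\log M.\tag{15}$$

Let $m=\mathbb E[f^2\mathbb 1_{\mathcal A}]$. By (1) and (15), we have $\mathbb E[fg\mathbb 1_{\mathcal A\cap\mathcal B}]=sm+o(1)$ and $\mathbb E[g^2\mathbb 1_{\mathcal B}]=m+o(1)$. The variables $|f|\mathbb 1_{\mathcal A}$ and $|g|\mathbb 1_{\mathcal B}$ have means at most $1/R$ and correlation at most $s$. Hence $\mathbb E[|fg|\mathbb 1_{\mathcal A\cap\mathcal B}]\le sm+o(1)$. Together, these give
$$\mathbb E[(fg)_+\mathbb 1_{\mathcal A\cap\mathcal B}]=sm+o(1),\qquad\mathbb E[(fg)_+\cosh(d)\,\mathbb 1_{\mathcal A\cap\mathcal B}]\le m+o(1).\tag{16}$$

Define $r(v)=\operatorname{sgn}(v)\log\max\{1,|v|/R\}$ and $u=r(f)-r(g)$. When $fg>0$ we have $|u|\le|d|$, and $u=0$ outside $\mathcal A\cup\mathcal B$. Concavity of $\operatorname{arcosh}^2$ gives
$$d^2\le\Lambda^2+\frac{2\Lambda}{\sinh\Lambda}\Big(\cosh d-\frac1\sigma\Big).$$
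Using (15), (16), $s\ge\sigma$, and $m\le1$, we obtain
$$\mathbb E[(fg)_+u^2]\le s\Lambda^2+o(1).\tag{17}$$

*Step 2: The quantizer.* We combine a sliding window with a dithered compander [14]. Fix a smooth $w\ge0$ supported in a compact interval $I$, with $\|w\|_2=1$. Fix a smooth $p>0$, constant outside a compact set, with $\int_Ip=1$. For a fixed $\kappa>0$, put
$$J=\int\frac{w^2}{p^2},\qquad W=\kappa\sqrt M,\qquad n=M-\lceil M^{3/4}\rceil.$$
Let $\Gamma$ be a primitive of $p$, and let $\xi$ be uniform on $[0,1]$. Define $[z]$ by requiring $n\Gamma([z])+\xi$ to be the integer nearest to $n\Gamma(z)+\xi$. Then
$$[z]-z=\frac{V_z}{np(z)}+O(n^{-2}),$$
where $V_z$ is uniform on $[-1/2,1/2]$.

For $t\in\mathbb R$, put $z=r(f)/W-t$ and
$$a=\begin{cases}w([z])\exp\big(\operatorname{sgn}(f)\,W([z]-z)\big),&|f|>R,\\ w(z)\,f^\circ/f,&M^{-2}\le|f|\le R,\\0,&|f|<M^{-2},\end{cases}$$
where $f^\circ$ rounds $f$ toward zero to a signed integer power of $1+M^{-2/3}$.

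In the first case, $fa$ depends only on $[z]$ and $\operatorname{sgn}(f)$. The interval $I$ contains at most $n+1$ grid points, and the two signs share at most one grid point. In the second case, $fa=w(-t)f^\circ$ takes $O(M^{2/3}\log M)$ values. So $fa$ takes at most $M$ values when $M$ is large. Define $b$ from $g$ in the same way, with the same $t$ and an independent dither $\xi'$.

*Step 3: Averaging.* For fixed symbols, write $\|\cdot\|_*^2=\int\mathbb E_{\xi,\xi'}[(\cdot)^2]\,dt$. When $|f|\ge M^{-2}$, Taylor expansion gives
$$a=w(z)+\mathbb 1_{\mathcal A}\operatorname{sgn}(f)\frac{WV_z\,w(z)}{np(z)}+\zeta,\qquad\|\zeta\|_*=O(M^{-2/3}),$$
and likewise for $b$. For each $t$, the two dither terms are independent and centered. Let $\Omega(u)=\|w(\cdot+u/W)-w\|_2^2$, which is at most $u^2\|w'\|_2^2/W^2$. Using
$$\big|\|v+\zeta\|_*^2-\|v\|_*^2\big|\le M^{-1/6}\|v\|_*^2+(1+M^{1/6})\|\zeta\|_*^2,$$
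we get
$$\|a-b\|_*^2=(1+o(1))\,\Omega(u)+(\mathbb 1_{\mathcal A}+\mathbb 1_{\mathcal B})\frac{\kappa^2J}{12M}+o(1/M).$$

Multiply by $fg$ and take expectations. Outcomes with $\min\{|f|,|g|\}<M^{-2}$ contribute $O(M^{-2})$, since the norms involved are bounded. Bound the first term using (17). For the second, use $\mathbb E[fg\mathbb 1_{\mathcal A}],\mathbb E[fg\mathbb 1_{\mathcal B}]\le s$. This yields
$$\frac12\,\mathbb E\big[fg\,\|a-b\|_*^2\big]\le\frac{s\gamma+o(1)}M,\qquad\gamma\triangleq\frac{\Lambda^2\|w'\|_2^2}{2\kappa^2}+\frac{\kappa^2J}{12}.$$

Also, $\mathbb E[f^2\|a\|_*^2]=1+o(1)$. Since $\mathbb Ef=0$ and $\mathbb E[|f|\mathbb 1_{\mathcal A}]\le1/M$, Minkowski's inequality gives
$$\|\mathbb E[fa]\|_*\le\mathbb E\big[|f|\,\|a-w(-t)\|_*\big]=O(M^{-2/3}).$$
The same estimates hold for $gb$, so the product of the means contributes $o(1/M)$ on average. Integrating (14) over $t$ and averaging over the dithers now produces an outcome with
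$$\operatorname{cov}(fa,gb)\ge s\Big(1-\frac{\gamma+o(1)}M\Big)\frac{\mathbb E[f^2a^2+g^2b^2]}2>0.$$
Thus $\limsup M\Delta_1(\sigma,M)\le\gamma$.

Optimizing $\kappa$ gives $\gamma=\Lambda\|w'\|_2\sqrt{J/6}$. Letting $p$ approach the normalized $w^{2/3}$ brings $J$ arbitrarily close to $(\int w^{2/3})^3$. Finally, let $w$ approach the normalized extremizer of (13) by mollification. Then $\gamma\to3\Lambda/(2\sqrt2)$.

### B. Converse

*Step 1: Reduction to a convolution.* Fix $0<\lambda<\Lambda$, and choose $b>0$ such that $\tau=e^{-b^2/2}/\cosh\lambda>\sigma$. Let $\nu$ be the equal mixture of the Gaussian densities with means $\pm\lambda$ and variance $b^2$. Its characteristic function is $\hat\nu(\omega)=\cos(\lambda\omega)e^{-b^2\omega^2/2}$.

Let $\mathbf K$ be convolution with $\tau\nu$, restricted to $[0,T]$ with Lebesgue measure. It satisfies (7) with $\phi=\phi'=e^{-r}$, and $\|\mathbf K\|\to\tau$ as $T\to\infty$. With $\hat v$ the unitary Fourier transform, define
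$$Q(v)=\int(1-|\hat\nu|)\,|\hat v|^2.$$
For unit vectors $v,\tilde v$, we have $|\langle\tilde v,\nu*v\rangle|\le1-(Q(v)+Q(\tilde v))/2$. Applying Lemma 4 and letting $T\to\infty$ gives $\Delta_1(\sigma,M)\ge\inf Q(v)$. The infimum is over unit $v\in\mathcal L^2(\mathbb R)$ for which $e^rv(r)$ takes at most $M$ non-zero values.

It suffices to consider a sequence of such $v$ with $M\to\infty$ and $Q(v)\le2\Lambda/M$. Fix $0<\delta<1/2$. Choose $0<\omega_1<\omega_2$ such that $1-|\hat\nu|$ is at least $(1-\delta)\lambda^2\omega^2/2$ for $|\omega|\le\omega_1$, and at least $1-\delta$ for $|\omega|\ge\omega_2$. Between these thresholds, it is bounded away from zero. Let $v_j$ retain the frequencies $|\omega|\le\omega_j$ of $v$. Then
$$Q(v)\ge(1-\delta)\Big(\frac{\lambda^2}2\|v_1'\|_2^2+\|v-v_2\|_2^2\Big),\qquad\|v-v_1\|_2^2+\|v_2'\|_2^2=O(1/M).\tag{18}$$

*Step 2: Quantization error.* We prove a uniform version of the Panter–Dite bound [14] for these functions. Put $\theta=M^{-1/4}$. Let $G$ consist of the points $r$ where $v_2(r)\ne0$ and
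$$|v(r)-v_2(r)|\le\theta|v_2(r)|,\qquad\sup_{\tilde r\ne r}\frac{|v_2(\tilde r)-v_2(r)|}{|\tilde r-r|}\le\theta|v_2(r)|.$$
Outside $G$, we have $|v_2|\le\theta^{-1}(|v-v_2|+2\mathcal Mv_2')$. The maximal inequality and (18) therefore give
$$\|v_1-v_2\mathbb 1_G\|_2=o(1).\tag{19}$$
On $G$, the function $\log|v_2|$ is $\theta$-Lipschitz. To see this, apply the second defining condition at whichever of two points has the smaller $|v_2|$.

Since $v\ne0$ on $G$, this set splits into at most $M$ sets $S$ on which $e^rv(r)$ is constant. On each of them, $\psi=\log(v_2/v)$ satisfies
$$|\psi|\le2\theta,\qquad|\psi(r)-\psi(\tilde r)|\ge(1-\theta)|r-\tilde r|.$$
So $S$ has diameter $O(\theta)$, and $|v_2|$ is constant on $S$ up to a factor $1+o(1)$. Moreover, $\{r\in S:|\psi|\le x\}$ has measure at most $2x/(1-\theta)$. This implies $\int_S\psi^2\ge(1-\theta)^2|S|^3/12$, and hence
$$\int_S(v-v_2)^2\ge\frac{1-o(1)}{12}\Big(\int_S|v_2|^{2/3}\Big)^3.$$
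Put $\Xi=\int_G|v_2|^{2/3}$. Summing over $S$ and using Hölder's inequality gives
$$\|v-v_2\|_2^2\ge(1-o(1))\frac{\Xi^3}{12M^2}.\tag{20}$$
In particular, $\Xi^3\le50\Lambda M$ for large $M$.

*Step 3: Applying (13).* Put $a=\delta M^{-1/4}$ and $w=(|v_1|-a)_+$. Since $v_1$ is band-limited, $w$ is Lipschitz and compactly supported. Also $\|w'\|_2\le\|v_1'\|_2$, and $\{w>0\}$ has measure at most $a^{-2}$. By (19) and Hölder's inequality,
$$\int w^{2/3}\le\Xi+a^{-4/3}\|v_1-v_2\mathbb 1_G\|_2^{2/3}=\Xi+o(M^{1/3}).$$
Using (19) again,
$$\big\||v_1|-w\big\|_2=\|\min\{|v_1|,a\}\|_2\le(a^{4/3}\Xi)^{1/2}+o(1)\le(50\Lambda)^{1/6}\delta^{2/3}+o(1).$$
Combining (18), (20), and (13) gives
$$\begin{aligned}Q(v)&\ge(1-\delta)\left(\frac{\lambda^2}2\|w'\|_2^2+\frac{(\int w^{2/3})^3}{12M^2}\right)-o(1/M)\\&\ge(1-\delta)\frac{3\lambda}{2\sqrt2\,M}\|w\|_2^2-o(1/M).\end{aligned}$$
Since $\|v_1\|_2\to1$, letting $M\to\infty$, then $\delta\to0$, then $\lambda\to\Lambda$ completes the proof of Theorem 8. ∎

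Theorem 8 shows that the worst-case loss in maximal correlation decays as $1/M$, although the mean squared error of a fixed light-tailed scalar source decays as $1/M^2$. For $k\ge2$, we have not determined the leading constant, nor the sharp dependence on $1-\sigma$ as $\sigma\to1$, where Theorem 1 gives only an upper bound.

## References

[1] H. O. Hirschfeld, "A connection between correlation and contingency," *Math. Proc. Cambridge Philos. Soc.*, vol. 31, pp. 520–524, 1935.

[2] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, pp. 364–379, 1941.

[3] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 441–451, 1959.

[4] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," 2019, arXiv:1911.09105.

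[5] A. Makur, G. W. Wornell, and L. Zheng, "On estimation of modal decompositions," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[6] R. C. Bradley and W. Bryc, "Multilinear forms and measures of dependence between random variables," *J. Multivariate Anal.*, vol. 16, 1985.

[7] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, pp. 495–519, 2006.

[8] S. Butler, "Using discrepancy to control singular values for nonnegative matrices," *Linear Algebra Appl.*, vol. 419, 2006.

[9] R. Peyre, "Sharp equivalence between ρ- and τ-mixing coefficients," *Studia Math.*, vol. 216, 2013.

[10] M. Bolla, "Relating multiway discrepancy and singular values of graphs and contingency tables," 2014, arXiv:1408.6443.

[11] B. Bollobás and V. Nikiforov, "Hermitian matrices and graphs: singular values and discrepancy," *Discrete Math.*, vol. 285, pp. 17–32, 2004.

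[12] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[13] D. Drach, T. Berg, O. Ordentlich, and O. Shayevitz, "Maximal correlation under cardinality constraints," 2026, arXiv:2608.16397.

[14] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2325–2383, 1998.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, 1984.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[18] P. Hajłasz, "Sobolev spaces on an arbitrary metric space," *Potential Anal.*, vol. 5, 1996.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

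[20] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)*, vol. 10, 1941.
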